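# Multi-block Nonconvex Nonsmooth Proximal ADMM: Convergence of the Multipliers Without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for the nonconvex proximal alternating direction method of multipliers (PADMM) apply the Kurdyka–Łojasiewicz (KŁ) inequality near a cluster point of the iterates. In matrix completion and in sparse plus low-rank decomposition there may be no cluster point. We study the unmodified algorithm in this situation, for semialgebraic (more generally, globally subanalytic) data and any dual step size $\beta\in(0,2)$. If there are at most two nonsmooth blocks, we prove that the multipliers and the smooth block have finite length and converge, even when the other blocks escape to infinity. Every coordinate of the iterates then has a limit in $[-\infty,+\infty]$, and escaping iterates have a limiting direction. The same holds for any number of blocks under a symmetry condition on the constraint matrices. The number two is sharp: on a semialgebraic problem with three noncoercive blocks, the multipliers turn around a circle forever.

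**Keywords** Nonconvex nonsmooth optimization · Proximal ADMM · Unbounded iterates · Finite length · Subanalytic geometry

## 1 Introduction

We study the problem

$$\min_{x_1,\dots,x_p,\,y}\ \sum_{i=1}^p f_i(x_i)+h(y)\quad\text{s.t.}\quad \sum_{i=1}^pA_ix_i+By+b=0, \tag{1}$$

where the $f_i$ are proper and lower semicontinuous, $h$ is smooth, and no function need be convex. Write $\mathbf x=(x_1,\dots,x_p)$ and $\mathbf{Ax}=\sum_iA_ix_i$. The augmented Lagrangian with penalty $\alpha>0$ is

$$\mathcal L^\alpha(\mathbf x,y,z)=\sum_{i=1}^pf_i(x_i)+h(y)+\langle z,\mathbf{Ax}+By+b\rangle+\frac\alpha2\|\mathbf{Ax}+By+b\|^2 ,$$

and the PADMM is

$$\begin{aligned}
x_i^{k+1}&\in\arg\min_{x_i}\ \mathcal L^\alpha(x_{<i}^{k+1},x_i,x_{>i}^k,y^k,z^k)+\tfrac12\|x_i-x_i^k\|_{Q_i}^2,\quad i=1,\dots,p,\\
y^{k+1}&\in\arg\min_y\ \mathcal L^\alpha(\mathbf x^{k+1},y,z^k)+\tfrac12\|y-y^k\|_P^2,\\
z^{k+1}&=z^k+\alpha\beta(\mathbf{Ax}^{k+1}+By^{k+1}+b).
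\end{aligned}\tag{2}$$

The nonconvex theory of ADMM was developed by Hong, Luo and Razaviyayn [8], Li and Pong [14], and Wang, Yin and Zeng [21]. Dual steps $\beta\in(0,2)$ were treated in [3, 6]. Yashtini [22] proved finite length and convergence rates for (2) when the $f_i$ are coercive. Recently Lin, Yang, Chen and Ma [15] allowed a nonsmooth last block, for objectives with bounded sublevel sets. Wherever these works prove convergence of the whole sequence, they follow the KŁ scheme of [1], which needs a cluster point.

This is a real restriction. The two applications in [22] use the bounded SCAD and MCP penalties and the indicators of low-rank and sparse matrices. None of these functions is coercive. Low-rank completion and sparse plus low-rank approximation may even have no solution, so that the variables diverge while the fit improves [20]. The natural question is then whether the fitted values $\mathbf{Ax}^k$ and the multipliers $z^k$ converge.

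Few results apply to this question. Error bounds give convergence without coercivity for problems with polyhedral structure [17]. For gradient flows of smooth semialgebraic functions, Grandjean [7] proved that escaping trajectories have a limiting direction. This is the analogue at infinity of Thom's gradient conjecture, settled in [12]. Ji and Telgarsky [9] proved directional convergence for homogeneous networks. A limiting direction locates $\mathbf x^k$ only up to $o(\|\mathbf x^k\|)$, so it does not control a bounded quantity such as $\mathbf{Ax}^k$.

Our main contribution is to answer the question for the algorithm (2) as it stands. Theorem 1 shows that for $p\le2$ the sequence $(\mathbf{Ax}^k,y^k,z^k)$ has finite length under the parameter condition of [22]. It asks that $h$ be coercive, as a least squares loss is, and places no growth or regularity condition on the subanalytic functions $f_i$ beyond a lower bound. Theorem 2 shows that this fails for $p=3$. The difference is that a Gauss–Seidel sweep induces a bilinear form on $\ker\mathbf A$, which is always symmetric for $p\le2$ and need not be for $p\ge3$.

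The proof follows the iterates from coarse scales to fine ones, by an induction on dimension in the spirit of Lipschitz stratifications [19]. At each scale we use a moving frame in which the motion of the frame is orthogonal to the remaining variables. The size of the frame is updated by a running maximum or by the play operator of hysteresis theory [10]. Within a frame we build a control function, as in [12], by reparametrizing sublevel sets, as in [2, 4].

Section 2 collects the geometric tools. Section 3 reduces (2) to one inequality, and Sect. 4 gives the estimates in moving frames. Sections 5 and 6 prove the two theorems. Applications and concluding remarks are in Sects. 7 and 8.

## 2 Notation and Preliminaries

We write $\Delta u_k=u_k-u_{k-1}$, and $\operatorname{Var}_Ju=\sum\|\Delta u_k\|$ with the sum over all $k$ such that $k-1,k\in J$. A real sequence is *quasi-monotone* if its positive increments or its negative increments are summable. Such a sequence has a limit in $[-\infty,+\infty]$, and has finite variation if it is bounded. For positive sequences, $u\lesssim u'$, $u\ll u'$ and $u\asymp u'$ mean $u=O(u')$, $u=o(u')$ and $u\lesssim u'\lesssim u$. The constant $C$ may change from line to line.

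*Definable* means globally subanalytic. This includes semialgebraic. We freely use cell decomposition, generic smoothness, definable choice and uniform finiteness [5]. A *$j$-graph* in $\mathbb R^n$ is the graph, in some orthonormal coordinates, of a definable Lipschitz map $\mathbb R^j\to\mathbb R^{n-j}$. We need three further facts.

**(F1)** [11, 13] A definable set of dimension at most $j$ is covered by finitely many $j$-graphs. A bounded definable set is a finite union of definable pieces such that any two points of a piece are joined in it by a definable path of length at most $C$ times their distance.

**(F2)** (Preparation [16, 19].) Let $F(u,t)$ be definable, with $t\in\mathbb R$. There is a finite decomposition into graphs and bands over definable sets of $u$ such that, on each band, $t\ne\vartheta(u)$ and

$$F=g(u)\,|t-\vartheta(u)|^q\,U\big(g_0(u),\ g'(u)|t-\vartheta(u)|^{q'},\ g''(u)|t-\vartheta(u)|^{-q'}\big).$$

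Here $q,q'\in\mathbb Q$, the functions of $u$ are definable, and $g_0$ is vector valued. The argument of $U$ stays in a compact set near which $U$ is analytic and positive.

**(F3)** (Definability of types [18].) Suppose that each definable subset of $\mathbb R^j$ contains $\lambda^k$ either for all large $k$ or for no large $k$. Then $\{\delta:(\lambda^k,\delta)\in T\text{ for all large }k\}$ is definable whenever $T$ is.

In (F2) we have $|\partial_tF|\le C|F|/|t-\vartheta|$. Apply this to each variable in turn. For every definable $g$ on $\mathbb R^j$, $j\ge1$, we get a nonempty, closed, nowhere dense definable set $Z$ off which $g$ is smooth and

$$\|\nabla g\|\le C|g|/\operatorname{dist}(\cdot,Z). \tag{3}$$

If $g$ depends definably on parameters, so does $Z$. Higher derivatives are bounded by applying (3) to the partial derivatives.

**Lemma 1** (Gauge of a family) *Let $T_\mu$ be a definable family of subsets of a fixed cube, and let $F(\mu,\omega)=\min\{1,\operatorname{dist}(\omega,T_\mu)\}$ on that cube. There is a bounded definable map $\pi$, called a gauge of the family, such that*

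$$|F(\mu,\omega)-F(\mu',\omega)|\le\|\pi(\mu)-\pi(\mu')\|\quad\text{for all }\mu,\mu',\omega .$$

**Proof** Gauges on finitely many pieces of the parameter set combine into one gauge if we append the characteristic functions of the pieces. By cell decomposition and induction on dimension, we may therefore let $\mu$ range over a bounded open set and discard nowhere dense sets of parameters. So we may assume that $F$ is $C^1$ on a definable open set $\mathcal O$ whose fibers $\mathcal O_\mu$ are all dense. Since $F$ is $1$-Lipschitz in $\omega$, it is then continuous everywhere.

For a definable section $\omega(\mu)\in\mathcal O_\mu$ put $\pi_\omega(\mu)=(\omega(\mu),F(\mu,\omega(\mu)))$. For generic $\mu$ the chain rule gives

$$|\langle\nabla_\mu F(\mu,\omega(\mu)),\tau\rangle|\le2\|D\pi_\omega(\mu)[\tau]\|. \tag{4}$$

The set $\Sigma_\mu=\{\nabla_\mu F(\mu,\omega):\omega\in\mathcal O_\mu\}$ is bounded for generic $\mu$. Otherwise (4) would give, on some ball, a definable family of sections with $\int\|D\pi_\omega\|$ unbounded. This is impossible, because the components of $\pi_\omega$ are uniformly bounded and have a uniformly bounded number of monotone pieces on each coordinate line.

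We may assume that $l=\dim\operatorname{span}\Sigma_\mu$ is constant. Choose sections $\omega_1,\dots,\omega_l$ whose gradients $\nabla_\mu F$ span at least half the supremal $l$-volume. By Cramer's rule, every element of $\Sigma_\mu$ is a combination of these gradients with coefficients in $[-2,2]$. With $\pi=(\mu,\pi_{\omega_1},\dots,\pi_{\omega_l})$, which we may assume is $C^1$, we obtain $|\langle\nabla_\mu F,\tau\rangle|\le C\|D\pi[\tau]\|$ on $\mathcal O$.

For a definable path $\mu(\cdot)$ and generic $\omega$, the path $(\mu(\cdot),\omega)$ lies in $\mathcal O$ except at finitely many points. Hence $F(\cdot,\omega)$ changes along it by at most $C$ times the length of $\pi\circ\mu$. By continuity this holds for all $\omega$. Now apply (F1) to the image of $\pi$ and rescale $\pi$. □

## 3 Augmented Lagrangian-Based Properties

We fix a sequence generated by (2), with any choice of minimizers. Let $\lambda_{++}$ be the least positive eigenvalue of $B^TB$. Our assumptions are as follows.

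A1. Each $f_i$ is proper, lower semicontinuous, definable and bounded below.

A2. $h$ is definable and bounded below, and $\nabla h$ is $L_h$-Lipschitz.

A3. $\operatorname{Im}\mathbf A\subseteq\operatorname{Im}B$ and $b\in\operatorname{Im}B$.

A4. $Q_i\succ0$, $P\succeq0$, $\beta\in(0,2)$, and $H:=2P+\alpha B^TB-L_hI\succ2(\theta_1+\theta_2)I$, where

$$\theta_0=\frac{2\beta}{\alpha(1-|1-\beta|)^2\lambda_{++}},\qquad\theta_1=\theta_0\|P\|^2,\qquad\theta_2=\theta_0(\|P\|+L_h)^2 .$$

A5. The form $\mathcal M(\mathbf s,\mathbf d)=\sum_i\langle Q_is_i,d_i\rangle+\alpha\sum_{l\le i}\langle A_ls_l,A_id_i\rangle$ is symmetric on $\ker\mathbf A$.

The matrix inequality in A4 is the one used in [22]. It holds for large $\alpha$ if $B$ is injective. Assumption A5 is automatic for $p\le2$: when $p=2$ we have $\langle A_1s_1,A_2d_2\rangle=-\langle A_1s_1,A_1d_1\rangle$ on $\ker\mathbf A$.

Put $\theta_3=|1-\beta|/(\alpha\beta(1-|1-\beta|)\lambda_{++})$. The following relations hold for $k\ge1$. They are proved in [22, Lemmas 2, 5 and 6] from A2, A3 and the $y$ and $z$ updates alone.

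$$\begin{gathered}B^Tz^k=(1-\beta)B^Tz^{k-1}-\beta(\nabla h(y^k)+P\Delta y^k),\\ \nabla_y\mathcal L^\alpha(\mathbf x^k,y^k,z^k)=B^T\Delta z^k-P\Delta y^k,\end{gathered} \tag{5}$$

$$\tfrac1{\alpha\beta}\|\Delta z^{k+1}\|^2\le\theta_2\|\Delta y^{k+1}\|^2+\theta_1\|\Delta y^k\|^2+\theta_3\big(\|B^T\Delta z^k\|^2-\|B^T\Delta z^{k+1}\|^2\big), \tag{6}$$

$$\mathcal L^\alpha(\mathbf x^{k+1},y^{k+1},z^{k+1})\le\mathcal L^\alpha(\mathbf x^{k+1},y^k,z^k)-\tfrac12\|\Delta y^{k+1}\|_H^2+\tfrac1{\alpha\beta}\|\Delta z^{k+1}\|^2. \tag{7}$$

Choose $\epsilon_0>1$ and $\theta_4>0$ with $\frac12H\succeq(\epsilon_0\theta_1+\epsilon_0\theta_2+2\theta_4)I$ and $\epsilon_0-1\ge2\alpha\beta\theta_4$. For $u=(y,z,y',z')$ define

$$\Phi(\mathbf x,u)=\mathcal L^\alpha(\mathbf x,y,z)+\epsilon_0\theta_1\|y'\|^2+\epsilon_0\theta_3\|B^Tz'\|^2+\theta_4(\|y'\|^2+\|z'\|^2).$$

Let $u^k=(y^k,z^k,\Delta y^k,\Delta z^k)$, $\Phi_k=\Phi(\mathbf x^k,u^k)$ and $\varsigma_k=\|(\Delta y^k,\Delta z^k)\|$. Adding $\epsilon_0$ times (6) to (7) gives

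$$\Phi(\mathbf x^{k+1},u^{k+1})\le\Phi(\mathbf x^{k+1},u^k)-\theta_4(\varsigma_k^2+\varsigma_{k+1}^2). \tag{8}$$

**Lemma 2** (Bounded outputs) *Under A1–A4, $\Phi_k$ is nonincreasing and bounded below, and the increments of $(\mathbf x^k,u^k)$ are square summable. If $h$ is coercive, then $y^k$ is bounded. If $y^k$ is bounded, so are $z^k$ and $\mathbf{Ax}^k$.*

**Proof** The $\mathbf x$ update lowers $\Phi(\cdot,u^k)$ by at least $\frac12\sum_i\|\Delta x_i^{k+1}\|_{Q_i}^2$. With (8), this shows that $\Phi_k$ is nonincreasing. Let $\underline\Phi=\sum_i\inf f_i+\inf h$. Then

$$\Phi_k-\underline\Phi\ge\frac{\langle z^k,\Delta z^k\rangle}{\alpha\beta}\ge\frac{\|z^k\|^2-\|z^{k-1}\|^2}{2\alpha\beta}.$$

The partial sums of the left side are thus bounded below, which forces $\Phi_k\ge\underline\Phi$ (compare [6]). Square summability follows.

Put $\tilde y^k=y^k-B^\dagger\Delta z^k/(\alpha\beta)$, where $B^\dagger$ is the pseudoinverse. By (5), $\nabla h(y^k)+B^Tz^k\to0$. With A2 and A3 this gives $\Phi_k=\sum_if_i(x_i^k)+h(\tilde y^k)+o(1)$. So $y^k$ is bounded if $h$ is coercive.

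If $y^k$ is bounded, (5) bounds $B^Tz^k$. Since $z^k-z^0\in\operatorname{Im}B$, it also bounds $z^k$. The dual update then bounds $\mathbf{Ax}^k$. □

We have $\mathcal M(\mathbf s,\mathbf s)=\sum_i\|s_i\|^2_{Q_i}+\frac\alpha2(\|\mathbf{As}\|^2+\sum_i\|A_is_i\|^2)$. Under A5, $\mathcal M$ is therefore an inner product on $E=\ker\mathbf A$. *From now on $E$ carries this inner product.*

The space $E'=\{\mathbf d:\mathcal M(\mathbf s,\mathbf d)=0\ \forall\mathbf s\in E\}$ is a complement of $E$. Let $\xi$ be the component of $\mathbf x$ in $E$, and put $\zeta=(\mathbf{Ax},u)$. Then $v=(\xi,\zeta)$ is a linear change of the variables $(\mathbf x,u)$, and we regard $\Phi$ as a function of $v$.

**Lemma 3** (Comparison inequality) *Under A1–A5 there is $C_0>0$ such that, for all $k\ge2$ and all $\hat v=(\hat\xi,\hat\zeta)$,*

$$\Phi(\hat v)\ge\Phi(v^k)-\langle\hat\xi-\xi^{k-1},\hat\xi-\xi^k\rangle+C_0^{-1}\|\hat v-v^k\|^2-C_0\|\hat\zeta-\zeta^{k-1}\|^2. \tag{9}$$

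**Proof** Put $\mathbf s=\hat{\mathbf x}-\mathbf x^{k-1}$, $\mathbf d=\mathbf x^k-\hat{\mathbf x}$ and $\bar z=z^{k-1}+\alpha(\mathbf{Ax}^{k-1}+By^{k-1}+b)$. With $H_i=Q_i+\alpha A_i^TA_i$, the minimality of $x_i^k$ gives

$$f_i(\hat x_i)-f_i(x_i^k)\ge\Big\langle\bar z+\alpha\sum_{l<i}A_l(s_l+d_l),A_id_i\Big\rangle+\langle H_is_i,d_i\rangle+\tfrac12\|d_i\|_{H_i}^2 .$$

Sum over $i$ and add the change in the coupling terms of $\mathcal L^\alpha$, which is $-\langle\bar z+\alpha\mathbf{As},\mathbf{Ad}\rangle-\frac\alpha2\|\mathbf{Ad}\|^2$. This yields

$$\Phi(\hat{\mathbf x},u^{k-1})-\Phi(\mathbf x^k,u^{k-1})\ge\mathcal M(\mathbf s,\mathbf d)-\alpha\langle\mathbf{As},\mathbf{Ad}\rangle+\tfrac12\sum_i\|d_i\|_{Q_i}^2 .$$

By the definition of $E'$, the first two terms on the right equal $\langle\hat\xi-\xi^{k-1},\xi^k-\hat\xi\rangle+O(\|\mathbf{As}\|\|\mathbf d\|)$.

The gradient $\nabla_u\Phi$ is a Lipschitz function of $\zeta$. By (5) and the dual update, it is $O(\varsigma_{k-1})$ at $\zeta^{k-1}$. Hence

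$$\Phi(\hat{\mathbf x},\hat u)\ge\Phi(\hat{\mathbf x},u^{k-1})-\tfrac{\theta_4}2\varsigma_{k-1}^2-C\|\hat\zeta-\zeta^{k-1}\|^2 .$$

Combine these two inequalities with (8). Young's inequality and the bound $\|\hat u-u^k\|^2\le C(\varsigma_{k-1}^2+\varsigma_k^2+\|\hat u-u^{k-1}\|^2)$ then give (9). □

## 4 Estimates in Moving Frames

In Sects. 4 and 5 we assume A1–A5 and that $y^k$ is bounded. The lemmas use only that $\Phi$ is definable, that (9) holds, that $\zeta^k$ is bounded, and that $\sum\|\Delta v^k\|^2<\infty$.

For a nonempty definable $X\subseteq E$ put $\rho_X=1+\operatorname{dist}(\cdot,X)$. Call a definable function $\phi$ on $E$ *$X$-slow* if there is $C$ such that, for large $k$, $\phi$ is positive and $\log\phi$ is $C/\rho_X(\xi^k)$-Lipschitz on the ball of radius $\rho_X(\xi^k)/C$ about $\xi^k$. If $\rho_Y(\xi^k)\lesssim\rho_X(\xi^k)$, then $X$-slow functions are $Y$-slow. We shall prove the following statement by induction on $j$.

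**(S$_j$)** *If $\dim X\le j$ and $\phi$ is $X$-slow, then $\log\phi(\xi^k)$ is quasi-monotone.*

From here through Lemma 10, we assume (S$_{j-1}$) and fix a $j$-graph $X$ such that

$$\rho_k:=\rho_X(\xi^k)\ll\rho_Y(\xi^k)\quad\text{for all nonempty definable }Y\text{ with }\dim Y<j. \tag{10}$$

For $j=0$ both hypotheses are empty.

**Germs and frames.** We identify $X$ with $\mathbb R^j$, and let $\lambda^k$ be the first $j$ coordinates of $\xi^k$. If $Z\subset\mathbb R^j$ is nonempty, definable and nowhere dense, and $Y$ is the part of $X$ above $Z$, then (10) gives

$$\operatorname{dist}(\lambda^k,Z)\asymp\rho_Y(\xi^k)\gg\rho_k. \tag{11}$$

Since $\Delta\lambda^k\to0$, the sequence $\lambda^k$ satisfies the hypothesis of (F3). We call a definable function $g$ on $X$ a *germ*, and we compare germs through the sequences $g(\lambda^k)$. Each germ has eventually constant sign. Hence the ratio of two positive germs has a limit in $[0,\infty]$.

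**Lemma 4** (Finitely many scales) *There are finitely many positive germs $g_i$ such that every positive germ is $\asymp$ to exactly one product $a=\prod_i g_i^{\delta_i}$ with rational exponents. The absolute values of the germs in a definable family fall into finitely many $\asymp$-classes.*

**Proof** By (F2), a positive germ in $\lambda_1,\dots,\lambda_i$ is $\asymp g\,|\lambda_i-\vartheta|^q$, with $g$ and $\vartheta$ germs in the earlier variables. Suppose some $|\lambda_i-\vartheta|$ is not $\asymp$ to a germ in the earlier variables. Then every $|\lambda_i-\vartheta'|$ is $\asymp$ to $|\lambda_i-\vartheta|$ or to $|\vartheta-\vartheta'|$. So the classes form a $\mathbb Q$-vector space of dimension at most $j$, and we choose a basis.

By (F3), $\asymp$ is a definable equivalence relation on the parameters of a family. It has countably many classes. A definable set of representatives is then countable, hence finite. □

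We call the products $a$ *frames*. They are totally ordered by $\ll$. Let $\Pi(\gamma)$ be the orthogonal projection onto the tangent space of $X$ at $\gamma$, and let $n=\sum_i\delta_i\nabla\log g_i$ be the gradient of $\log a$ along $X$. The *center* $\gamma_a(\xi)$ is the solution $\gamma\in X$ nearest to $\xi$ of

$$\Pi(\gamma)(\xi-\gamma)+\tfrac12\|\xi-\gamma\|^2n(\gamma)=0. \tag{12}$$

Put $r_a(\xi)=\|\xi-\gamma_a(\xi)\|$. Since $n$ is linear in $\delta$, these maps are definable jointly in $\xi$ and real $\delta$.

Choose $Z$ so that (3) applies to the $g_i$, and to the derivatives of orders one and two of the $g_i$ and of the map defining $X$. Put $R_k=\operatorname{dist}(\lambda^k,Z)$. Within distance $R_k/C$ of $\xi^k$ we then have

$$\|D^l\Pi\|\le CR_k^{-l},\qquad\|D^ln\|\le CR_k^{-l-1},\qquad l=0,1,2. \tag{13}$$

On a ball of radius $R_k/C$ with $C$ large, (12) is therefore a small perturbation of the equation for the projection onto a plane. By the implicit function theorem, $\gamma_a$ is well defined there and its derivative is close to that projection. It fixes the points of $X$, so $\operatorname{dist}(\cdot,X)\le r_a\le2\operatorname{dist}(\cdot,X)$.

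Let $g$ be a positive germ. After enlarging $Z$, (3) and (11) show that $g(\gamma_a(\xi^k))/g(\lambda^k)\to1$ and that $g\circ\gamma_a$ is $Y$-slow. By (S$_{j-1}$),

$$\log g(\gamma_a(\xi^k))\ \text{ is quasi-monotone.} \tag{14}$$

In particular, bounded germs have finite variation along the centers. For $j=0$, the center is the single point of $X$ and the only frame is $1$.

**Tracks.** Fix a frame $a$, a number $\ell\in\{0,\frac12\}$ and an interval $J$ of integers. Put $\gamma_k=\gamma_a(\xi^k)$ and $r_k=r_a(\xi^k)$. A *track* is a sequence $\mu_k=(\gamma_k,t_k)$, $k\in J$, with

$$t_k=S_k\,a(\gamma_k)>0,\qquad\ell\,t_k\le r_k\le t_k,$$

in which each $S_k$ after the first is the admissible value nearest to $S_{k-1}$. For $\ell=0$ this makes $S_k$ a running maximum, and for $\ell=\frac12$ it is a play operator. The rescaled iterate is

$$\omega_k=(w_k,w_k')=(\xi^k-\gamma_k,\ \zeta^k)/t_k .$$

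Note that $S_k>S_{k-1}$ only if $\|w_k\|=1$, and $S_k<S_{k-1}$ only if $\|w_k\|=\ell=\frac12$.

Let $\mathcal A$ be a finite set of frames containing $1$. Let $a_+$ be the least element of $\mathcal A\cup\{\infty\}$ with $\rho_k\ll a_+$, and let $a_-$ be its predecessor. We say that a statement holds *on deep tracks* if there is a finite set $\mathcal A_0$ with the following property. For every $\mathcal A\supseteq\mathcal A_0$, every frame $a$ and every value of any other parameters, there is $M$ such that the statement holds on all tracks with

$$\min J\ge M,\qquad M\,a_-(\gamma_k)\le t_k\le a_+(\gamma_k)/M\quad(k\in J).$$

It is important that $\mathcal A_0$ does not depend on $a$. Unless stated otherwise, constants may depend on $\mathcal A$, $a$ and the parameters. They do not depend on the track and do not change when $M$ is increased. For $\varepsilon>0$ we set

$$V_J=\operatorname{Var}_J\big(t_k/a_+(\gamma_k)\big)^\varepsilon+\operatorname{Var}_J\big(a_-(\gamma_k)/t_k\big)^\varepsilon .$$

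For $\mu=(\gamma,t)$ put $e(\mu)=t\,n(\gamma)$. For $j\ge1$ we always put the class of $R_k$ in $\mathcal A_0$, so that $a_+\lesssim R_k$. By (13), the quantities $\|e\|$, $t^l\|D^le\|$ and $t^l\|D^l\Pi\|$ for $l=1,2$ are then as small as we wish on deep tracks, throughout the ball $\|\mu-\mu_k\|\le t_k/2$. Also $t_k\ge M$, so we may assume $\|w'_k\|\le1$.

Define

$$\tau_k=\Pi(\gamma_k)\Delta\gamma_k,\qquad\sigma_k=a(\gamma_k)\Delta S_k,\qquad\dot t_k=\sigma_k+\langle e(\mu_k),\tau_k\rangle .$$

The number $t_k$ is the projection of $t_{k-1}a(\gamma_k)/a(\gamma_{k-1})$ onto $[r_k,r_k/\ell]$, where the right endpoint is $\infty$ if $\ell=0$. So $|\Delta t_k|\le C\|\Delta v^k\|$. With Taylor's formula this gives, with absolute constants,

$$\|\Delta\mu_k\|+t_k\|\Delta\omega_k\|\le C\|\Delta v^k\|,\qquad\Delta\mu_k=(\tau_k,\dot t_k)+O(\|\Delta v^k\|^2/t_k). \tag{15}$$

**Lemma 5** (Functions along a track) *Let $F(\mu)$ belong to a definable family of functions on $X\times(0,\infty)$. On deep tracks the following hold on the balls $\|\mu-\mu_k\|\le t_k/2$.*

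(i) *$F$ is smooth and $\|DF\|\le C|F|/t$, where $C$ depends only on the family.*

(ii) *If $F$ is bounded, then $t\|DF\|$ is below any prescribed positive number, and $\operatorname{Var}_JF(\mu_k)\le C(1+V_J)$ for some $\varepsilon>0$.*

**Proof** Prepare the family in the variable $t$ by (F2). Let $Z$, depending definably on the parameters, contain the boundaries of the base sets and serve in (3) for all the functions of $\gamma$ that occur. Put in $\mathcal A_0$ the classes of $\operatorname{dist}(\cdot,Z)$, of the nonzero $|\vartheta|$, and of the absolute values of the nonzero band boundaries. By Lemma 4 these are finitely many.

Each of these germs is $\lesssim a_-$ or $\gtrsim a_+$, and $\operatorname{dist}(\cdot,Z)\gtrsim a_+$ by (11). For large $M$ the balls therefore lie in a single band, and either $|\vartheta|\le t/2$ or $|\vartheta|\ge2t$ on them. Thus $|\partial_tF|\le C|F|/t$ uniformly in the parameters. By (3), $\|\partial_\gamma F\|\le C|F|/a_+$, which is at most $|F|/t$ for large $M$. This proves (i).

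For (ii), write $|t-\vartheta|$ as $t(1-\vartheta/t)$ or as $|\vartheta|(1-t/\vartheta)$. Then $F$ is a function, with bounded derivative, of finitely many monomials $g(\gamma)t^q$. These are bounded for $M_0a_-\le t\le a_+/M_0$, with $M_0$ fixed. Evaluating at an endpoint shows that such a monomial is a bounded germ times $(t/a_+)^q$ if $q>0$, and a bounded germ times $(a_-/t)^{-q}$ if $q\le0$. Positive $q$ do not occur if $a_+=\infty$. Hence

$$|DF[\cdot]|\le C\|D\psi[\cdot]\|,\qquad\psi=\big(\psi_0(\gamma),\ (t/a_+)^\varepsilon,\ (a_-/t)^\varepsilon\big),$$

for some $\varepsilon\in(0,1]$ and a vector $\psi_0$ of bounded germs. Since $t\|D\psi\|\le CM^{-\varepsilon}$, the first claim follows.

By (i) applied to the partial derivatives, $\|D^2F\|\le C/t^2$. The same bound holds for $\psi$. So $|\Delta F(\mu_k)|\le C\|\Delta\psi(\mu_k)\|+C\|\Delta v^k\|^2$. Sum over $J$ and use (14). □

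We now write (9) in the moving frame. Let

$$\Omega_\mu=\big\{(w,w'):\ \Pi(\gamma)w+\tfrac12\|w\|^2e(\mu)=0,\ \ \ell\le\|w\|\le1,\ \ \|w'\|\le1\big\}.$$

Put $G(\mu,\omega)=t^{-2}\Phi(\gamma+tw,tw')$ for $\omega\in\Omega_\mu$, and $G=+\infty$ otherwise. By (12), $\omega_k\in\Omega_{\mu_k}$. Define

$$d_k=\|\Delta\omega_k\|,\qquad\mathfrak p_k=(\tau_k,\ \sigma_k\|w_k\|^2),$$

$$\eta_k=\|\Delta\Pi(\gamma_k)\|+\|\Delta e(\mu_k)\|+|\Delta(1/t_k)|+\|\Delta v^k\|^2/t_k^2 .$$

**Lemma 6** (Descent in a moving frame) *There is $C_1\ge1$, independent of $a$ and $\mathcal A$, such that on deep tracks, for all $\hat\omega$ and all $\hat\mu=(\hat\gamma,\hat t)$ with $\|\hat\mu-\mu_k\|\le t_k/2$,*

$$\begin{aligned}
&\hat t^2G(\hat\mu,\hat\omega)-t_k^2G(\mu_k,\omega_k)+\langle\mathfrak p_k,\hat\mu-\mu_k\rangle\\
&\qquad\ge t_k^2\big(C_1^{-1}d_k^2-C_1\|\hat\omega-\omega_{k-1}\|^2-C_1\eta_k^2\big)-C_1\|\hat\mu-\mu_k\|^2 .
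\end{aligned}\tag{16}$$

**Proof** We omit the index $k$ and assume $\hat\omega\in\Omega_{\hat\mu}$. Put $\hat v=(\hat\gamma,0)+\hat t\hat\omega$ and

$$\nu_1=\|\hat\mu-\mu\|/t,\qquad\nu_2=\|\hat\omega-\omega\|,\qquad\nu_3=\|\hat\omega-\omega_{k-1}\| .$$

We have $\|\Delta t\,w'_{k-1}\|=t\|\zeta^{k-1}\||\Delta(1/t)|=O(t\eta)$. With (15) this gives

$$\|\hat v-v^k\|=t\nu_2+O(t\nu_1),\qquad\hat v-v^{k-1}=(\tau+\dot tw,\,0)+O\big(t(\nu_1+\nu_3+\eta)\big). \tag{17}$$

We claim that

$$\langle\tau+\dot tw,\hat\xi-\xi^k\rangle\le\langle\mathfrak p,\hat\mu-\mu\rangle+O\big(t^2\eta\nu_1+t\|\Delta v^k\|(\nu_1^2+\nu_2^2)\big). \tag{18}$$

Write $\approx$ for equality up to an error of this size. Let $\bar\gamma=\Pi(\gamma)(\hat\gamma-\gamma)$, $\bar t=\hat t-t$ and $\bar w=\hat w-w$. Then

$$\hat\xi-\xi^k=\bar\gamma+\bar tw+t\bar w+O(t(\nu_1^2+\nu_2^2)),$$

and $\tau$, $\sigma$ and $\dot t$ are $O(\|\Delta v^k\|)$. The equation defining $\Omega_\mu$ gives

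$$\langle\tau+\dot tw,\bar\gamma+\bar tw\rangle=\langle\tau,\bar\gamma\rangle+\dot t\,\bar t\|w\|^2-\tfrac12\|w\|^2\big(\bar t\langle e,\tau\rangle+\dot t\langle e,\bar\gamma\rangle\big). \tag{19}$$

Subtract that equation from the one for $\hat w$, expand to first order, and pair with $t\tau$:

$$t\big\langle\tau+\langle e,\tau\rangle w,\bar w\big\rangle\approx-t\langle\tau,D\Pi[\bar\gamma]w\rangle-\tfrac12\|w\|^2\big(\bar t\langle e,\tau\rangle+t^2\langle\tau,Dn[\bar\gamma]\rangle\big).$$

The terms with $D\Pi$ and $Dn$ are symmetric in $\tau$ and $\bar\gamma$, since they come from the second fundamental form of $X$ and the Hessian of $\log a$. By (15) and the definition of $\eta$, we have $D\Pi[\tau]=O(\eta)$ and $\dot t\,n+tDn[\tau]=O(\eta)$. Therefore

$$t\big\langle\tau+\langle e,\tau\rangle w,\bar w\big\rangle\approx\tfrac12\|w\|^2\big(\dot t\langle e,\bar\gamma\rangle-\bar t\langle e,\tau\rangle\big). \tag{20}$$

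The right sides of (19) and (20) add up to $\langle\tau,\bar\gamma\rangle+\sigma\|w\|^2\bar t=\langle\mathfrak p,\hat\mu-\mu\rangle$. The remaining term is

$$t\sigma\langle w,\bar w\rangle=\tfrac12t\sigma\big(\|\hat w\|^2-\|w\|^2-\|\bar w\|^2\big)\le\tfrac12t|\sigma|\nu_2^2 ,$$

because the rule for $S_k$ gives $\sigma(\|\hat w\|^2-\|w\|^2)\le0$. This proves (18).

Insert (17) and (18) in (9). Since $\|\Delta v^k\|/t$ is small, Young's inequality bounds the left side of (16) below by $t^2(C^{-1}\nu_2^2-C(\nu_1^2+\nu_3^2+\eta^2))$. Finally, $\nu_2^2\ge d^2/2-\nu_3^2$. All constants depend only on $C_0$ and $\sup_k\|\zeta^k\|$. □

Call $(\omega,\mathfrak p,\kappa)$ an *$\epsilon$-triple at $\mu$* if $G(\mu,\omega)<\infty$, $0<\kappa\le\epsilon$, the vector $\mathfrak p$ is tangent to $X\times\mathbb R$ at $\mu$ with $\|\mathfrak p\|\le\epsilon t$, and

$$\hat t^2G(\hat\mu,\hat\omega)-t^2G(\mu,\omega)+\langle\mathfrak p,\hat\mu-\mu\rangle\ge-2C_1\big(t^2\|\hat\omega-\omega\|^2+t^2\kappa^2+\|\hat\mu-\mu\|^2\big) \tag{21}$$

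for all $\hat\omega$ and all $\|\hat\mu-\mu\|\le t/2$. This is a definable condition.

Steps with $\Delta v^k=0$ change nothing along a track, and we ignore them. Put $\kappa_k=d_k+\eta_k$. By Lemma 6, for any fixed $\epsilon$, $(\omega_k,\mathfrak p_k,\kappa_k)$ is an $\epsilon$-triple at $\mu_k$ on deep tracks.

**Lemma 7** (The level determines the velocity) *There is $\epsilon_1>0$, independent of $a$ and $\mathcal A$, such that on deep tracks any two $\epsilon_1$-triples $(\omega,\mathfrak p,\kappa)$ and $(\tilde\omega,\tilde{\mathfrak p},\tilde\kappa)$ at $\mu=\mu_k$ satisfy*

$$\|\mathfrak p-\tilde{\mathfrak p}\|\le7C_1t\big(\kappa+\tilde\kappa+|G(\mu,\omega)-G(\mu,\tilde\omega)|^{1/2}\big). \tag{22}$$

**Proof** Treat $\epsilon\in(0,\frac14]$ and the exponents $\delta$ as parameters. Let $T$ be the set of $\mu$ at which some pair of $\epsilon$-triples violates (22). Select such a pair definably on $T$, and put

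$$\phi(\mu)=t^2G(\mu,\omega(\mu)),\qquad\tilde\phi(\mu)=t^2G(\mu,\tilde\omega(\mu)).$$

Extend these functions by zero. Apply Lemma 5 to the characteristic function of $T$, to $\omega$, $\tilde\omega$, $\phi$, $\tilde\phi$ and $\phi-\tilde\phi$, and to the partial derivatives of $\phi$ and $\tilde\phi$.

Suppose $\mu_k\in T$. Then the ball of radius $t_k/2$ about $\mu_k$ lies in $T$. On it,

$$t_k\|D\omega\|\le1,\qquad\|D^2\phi\|\le C\|D\phi\|/t,\qquad\|D(\phi-\tilde\phi)\|\le C|\phi-\tilde\phi|/t,$$

and likewise for $\tilde\omega$ and $\tilde\phi$. Here $C$ is independent of $\epsilon$ and $\delta$.

Move from $\mu_k$ along a geodesic of $X\times\mathbb R$, for a length $t\kappa$, in the direction of $-(\nabla\phi+\mathfrak p)$. Use (21) at the endpoint $\hat\mu$ with $\hat\omega=\omega(\hat\mu)$. Taylor's formula gives, at $\mu_k$,

$$t\kappa\|\nabla\phi+\mathfrak p\|\le6C_1t^2\kappa^2+Ct\kappa^2(\|\nabla\phi\|+\|\mathfrak p\|).$$

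Since $\kappa\le\epsilon$ and $\|\mathfrak p\|\le\epsilon t$, we get $\|\nabla\phi+\mathfrak p\|\le7C_1t\kappa$ for small $\epsilon$. In the same way $\|\nabla\tilde\phi+\tilde{\mathfrak p}\|\le7C_1t\tilde\kappa$.

A violating pair has $|\phi-\tilde\phi|^{1/2}\le\epsilon t$. So $\|\nabla\phi-\nabla\tilde\phi\|\le|\phi-\tilde\phi|^{1/2}$ for small $\epsilon$. These three bounds imply (22), a contradiction. □

**Lemma 8** (Length of a track) *On deep tracks, $\operatorname{Var}_J\omega\le C(1+V_J)$ for some $\varepsilon>0$. Let $\Psi(v)$ belong to a bounded definable family, and let $L>0$ be a further parameter. If $\Psi$ is $L/t_k$-Lipschitz on the ball of radius $1/L$ about $v^k$ for $k\in J$, then also $\operatorname{Var}_J\Psi(v^k)\le C(1+V_J)$.*

**Proof** All gauges below are taken jointly in $\mu$ and the exponents $\delta$, so Lemma 5 applies to them with one set $\mathcal A_0$. Write $c_k=G(\mu_k,\omega_k)$.

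*Step 1: reparametrizing the levels.* Let $\pi_0(\mu,c)$ be a gauge of the sets $\{G(\mu,\cdot)\le c\}$. By monotonicity and (F2), there are finitely many definable break points $b_i(\mu)$ with two properties. Between them, $\pi_0(\mu,\cdot)$ is $C^1$ with monotone components. Moreover, $\|\partial_c\pi_0\|_1$ varies by a bounded factor on any interval whose concentric double contains no break point. Put

$$s(\mu,c)=\int_{-\infty}^c\|\partial_c\pi_0\|_1+\sum_i\chi(c-b_i(\mu)),\qquad\chi(u)=\frac{\operatorname{sign}(u)\sqrt{|u|}}{1+\sqrt{|u|}} .$$

The integral is a finite sum of increments of components of $\pi_0$. So $s$ is bounded and definable, and it is continuous and strictly increasing in $c$. We claim that

$$\partial_cs(\mu_k,c)\ge1/(C\kappa_k)\quad\text{for almost all }c\in[c_k,c_k+\kappa_k^2]. \tag{23}$$

If a break point is within $8C_1\kappa_k^2$ of $c_k$, its term $\chi$ gives (23). Otherwise, use (21) with $\hat\mu=\mu_k$. It shows that every point of level at most $c_k-4C_1\kappa_k^2$ is at distance at least $\kappa_k$ from $\omega_k$. Thus $\pi_0(\mu_k,\cdot)$ changes by at least $\kappa_k$ on $[c_k-4C_1\kappa_k^2,c_k]$, and the bounded factor property gives (23).

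*Step 2: the control function.* Let $\pi(\mu)$ be a gauge of the graphs of the functions $\omega\mapsto s(\mu,G(\mu,\omega))$, taken over $\{G(\mu,\cdot)<\infty\}$. Append to $\pi$ the entries of $\Pi$, $e$ and $1/t$, truncated to $[-1,1]$. For $\mathfrak p=(\tau,\varpi)$ define

$$N(\mu,\mathfrak p)=\big\|D\pi(\mu)\big[\big(\tau,\ \langle e,\tau\rangle+\min\{\varpi,4\varpi\}\big)\big]\big\|+\|\mathfrak p\|^2/t^2 ,$$

and put $N_k=N(\mu_k,\mathfrak p_k)$. At $(\mu_k,\mathfrak p_k)$ the argument of $D\pi$ is exactly $(\tau_k,\dot t_k)$.

By (15), $\|\Delta v^k\|\le C(\|\mathfrak p_k\|+t_kd_k)$. Taylor's formula and Lemma 5 therefore give

$$\eta_k+\|\Delta\pi(\mu_k)\|\le C(N_k+d_k^2),\qquad N_k+d_k^2\le\|\Delta\pi(\mu_k)\|+C\|\Delta v^k\|^2. \tag{24}$$

Both $N_k$ and $d_k$ are as small as we wish on deep tracks. Define

$$\Theta(\mu,c)=\min\Big\{1,\ \inf\big(\kappa+N(\mu,\mathfrak p)+|c-G(\mu,\omega)|^{1/2}\big)\Big\},$$

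$$W(\mu,c)=\int_{-\infty}^c\min\{\partial_cs,\,1/\Theta\},$$

where the infimum is over all $\epsilon_1$-triples at $\mu$. The function $W$ is bounded and nondecreasing in $c$.

Take $s$ as the variable of integration. Then $W(\mu,c)$ is the area, to the left of $s(\mu,c)$, under the graph of a definable function with values in $[0,1]$. Let $\pi_1(\mu)$ be a gauge of these planar regions. Their boundaries have uniformly bounded length and number of components. So enlarging a region by a distance $\epsilon\le1$ adds an area $O(\epsilon)$. Consequently

$$|W(\mu,c)-W(\mu',c')|\le|s(\mu,c)-s(\mu',c')|+C\|\pi_1(\mu)-\pi_1(\mu')\|. \tag{25}$$

*Step 3: one iteration.* By the choice of $\pi$ and (24), there is $\hat\omega\in\Omega_{\mu_k}$, with $\hat c=G(\mu_k,\hat\omega)$, such that

$$\|\hat\omega-\omega_{k-1}\|+|s(\mu_k,\hat c)-s(\mu_{k-1},c_{k-1})|\le C(N_k+d_k^2). \tag{26}$$

Since $d_k$ is small, (16) gives $\hat c\ge c_k+d_k^2/(2C_1)-C_2N_k^2$ for a constant $C_2$. We show that

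$$W(\mu_k,\hat c)-W(\mu_k,c_k)\ge d_k/C-CN_k. \tag{27}$$

*Case 1:* $d_k^2\ge4C_1C_2N_k^2$. Then $\hat c\ge c_k+d_k^2/(4C_1)$ and $\kappa_k+N_k\le Cd_k$. On $[c_k,c_k+d_k^2/(4C_1)]$ we have $\partial_cs\ge1/(Cd_k)$ by (23). The triple $(\omega_k,\mathfrak p_k,\kappa_k)$ shows that $\Theta\le Cd_k$ there. Integration gives (27).

*Case 2:* $d_k^2<4C_1C_2N_k^2$. Then $\kappa_k\le CN_k$. Let $|c-c_k|\le C_2N_k^2$. Take any $\epsilon_1$-triple at $\mu_k$ for which the expression in the infimum has a value $\Theta'\le1$. By Lemma 7, $\|\mathfrak p_k-\mathfrak p\|\le Ct_k(\Theta'+N_k)$. The definition of $N$ then gives

$$N_k\le2\Theta'+Ct_k\|D\pi(\mu_k)\|(\Theta'+N_k)+C(\Theta'+N_k)^2 .$$

Both $t_k\|D\pi(\mu_k)\|$ and $N_k$ are as small as we wish, so $N_k\le C\Theta'$. Hence $\Theta(\mu_k,c)\ge N_k/C$ for all such $c$, and the left side of (27) is at least $-CN_k$. Since $d_k\le CN_k$, this proves (27).

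Put $W_k=W(\mu_k,c_k)$. From (24)–(27),

$$d_k\le C(W_{k-1}-W_k)+C\big(\|\Delta\pi(\mu_k)\|+\|\Delta\pi_1(\mu_k)\|+\|\Delta v^k\|^2\big).$$

Summing and using Lemma 5(ii) proves the first assertion.

For the second, let $\pi_2$ be a gauge of the graphs of $\omega\mapsto\Psi(\gamma+tw,tw')$ over $\Omega_\mu$. There is $\hat\omega\in\Omega_{\mu_k}$, with $\hat v=(\gamma_k,0)+t_k\hat\omega$, such that

$$\|\hat\omega-\omega_{k-1}\|+\|\Psi(\hat v)-\Psi(v^{k-1})\|\le2\|\Delta\pi_2(\mu_k)\|+\|\Delta v^k\|^2/t_k .$$

Lemma 5 and (15) give $\|\hat v-v^k\|\le C\|\Delta v^k\|<1/L$. Hence $\|\Delta\Psi(v^k)\|\le C(d_k+\|\Delta\pi_2(\mu_k)\|+\|\Delta v^k\|^2)$, and we sum again. □

## 5 Convergence

Lemma 8 bounds the length of a track in terms of $V_J$, which itself depends on the unknown radii $r_k$. We now choose a track for which $V_J$ is finite.

**Lemma 9** (Choice of a track) *There is a track, defined for all large $k$, such that $t_k\asymp\rho_k$ and $\omega_k$ has finite variation. If $\rho_k\asymp a$ for a frame $a$, one can use that frame with constant $S_k$. If $\Psi$ is bounded, definable, and $L/\rho_k$-Lipschitz on the ball of radius $1/L$ about $v^k$ for large $k$, then $\Psi(v^k)$ has finite variation.*

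**Proof** Choose $\mathcal A$ so that Lemma 8 applies to $\Psi$ and to the ratios

$$r_{a'}/r_a,\qquad(g_i\circ\gamma_{a'})/(g_i\circ\gamma_a), \tag{28}$$

truncated to $[\frac14,4]$. These form a definable family in the exponents of $a$ and $a'$. It suffices to find a deep track on an infinite interval with $V_J<\infty$ and $t_k\asymp\rho_k$.

Put $\Lambda=a_+/a_-$. Call $k$ *low* if $\rho_k\le(a_-\Lambda^{3/4})(\lambda^k)$, and *high* if $\rho_k\ge(a_-\Lambda^{1/4})(\lambda^k)$. An index may be both. If $a_+=\infty$, every index is low and the terms with $a_+$ vanish.

Along any track write $\Lambda_k=\Lambda(\gamma_k)$. Then $\Lambda_k\to\infty$ and $\Lambda_k/\Lambda_{k-1}\to1$. By (14), the decreases of $\log\Lambda_k$ are summable. Hence $\Lambda_l\le C\Lambda_k$ for $l\le k$, and negative powers of $\Lambda_k$ have finite variation.

*Case 1: all large indices are low.* Use the frame $a_-$ and $\ell=0$. Start at a large index $k_0$ with the least admissible $S_{k_0}\ge M$. Then $S_k$ is nondecreasing and $S_k\le C\Lambda_k^{3/4}$, so the track is deep.

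The sequence $(a_-/t_k)^\varepsilon=S_k^{-\varepsilon}$ is monotone. Each decrease of the bounded sequence $(t_k/a_+)^\varepsilon=S_k^\varepsilon\Lambda_k^{-\varepsilon}$ is at most $C|\Delta(\Lambda_k^{-\varepsilon/4})|$. Thus $V_J<\infty$, and $\omega_k$ converges by Lemma 8.

If $S_k$ is unbounded, then $\|w_k\|=1$ infinitely often. So $\|w_k\|\to1$ and $t_k\asymp\rho_k$. If $S_k$ is bounded, then $\rho_k/a_-\asymp1/t_k+\|w_k\|$. The right side converges, and its limit is positive because $\rho_k\ll a_-$ fails. Again $t_k\asymp\rho_k$.

If $\rho_k\asymp a$, we add $a$ to $\mathcal A$. Then $a_-=a$, we are in this case, and a large initial value keeps $S_k$ constant.

*Case 2: all large indices are high.* More generally, let $J$ be any finite interval of high indices. Here $o(1)$ refers to $\min J\to\infty$. Use the frame $a_+$ and $\ell=\frac12$. Then $t_k\asymp\rho_k$, the track is deep, $S_k=o(1)$, and $S_k^{-1}\le C\Lambda_k^{3/4}$.

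Between an increase and a decrease of $S_k$, the norm $\|w_k\|$ changes by $\frac12$. So $J$ splits into at most $1+2\operatorname{Var}_J\omega$ runs on which $S_k$ is monotone. On a run, $(t_k/a_+)^\varepsilon=S_k^\varepsilon$ is monotone. The increments of $(a_-/t_k)^\varepsilon=S_k^{-\varepsilon}\Lambda_k^{-\varepsilon}$ have one sign there, up to errors $C|\Delta(\Lambda_k^{-\varepsilon/4})|$. Both sequences are $o(1)$. Therefore

$$V_J\le o(1)\,(1+\operatorname{Var}_J\omega).$$

By Lemma 8, $\operatorname{Var}_J\omega$, $V_J$ and the number of runs are bounded independently of $J$. Letting $\max J\to\infty$ settles Case 2.

We record a consequence for Case 3. By Lemma 8, the ratios (28) with $a=a_+$ have uniformly bounded variation on $J$. For any fixed frame $a'$, the quantity $r_{a'}/(a_+\circ\gamma_{a'})$ at $\xi^k$ is $S_k\|w_k\|$ times powers of these ratios. So for every $\varepsilon'>0$ and every interval $J$ of high indices,

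$$\operatorname{Var}_J\big(r_{a'}(\xi^k)/a_+(\gamma_{a'}(\xi^k))\big)^{\varepsilon'}=o(1). \tag{29}$$

*Case 3: infinitely many indices are not low, and infinitely many are not high.* We show that this cannot happen. Use the frame $a=\sqrt{a_-a_+}$ and $\ell=0$. Start at a large $k_0$ with the least admissible $S_{k_0}\ge1$. Then

$$t_k/a_-\ge\Lambda_k^{1/2},\qquad t_k/a_+\le\Lambda_k^{-1/2}+C\sup_{l\ge k_0}r_l/a_+(\gamma_l),$$

so the track is deep. The indices that are not low force $S_k\to\infty$.

When $S_k>S_{k-1}$, we have $\|w_k\|=1$, and both $k$ and $k-1$ are high. At an index that is not high, $\|w_k\|\le\frac12$. Let $J=[k_0,K]$, and let $\mathcal N_K$ count the maximal intervals of high indices in $J$ on which $S_k$ increases at least once. Then

$$\mathcal N_K\le1+2\operatorname{Var}_J\omega,\qquad\mathcal N_K\to\infty\ \text{ as }K\to\infty .$$

The sequence $(a_-/t_k)^\varepsilon=S_k^{-\varepsilon}\Lambda_k^{-\varepsilon/2}$ has finite variation. Consider the increases of the bounded sequence $(t_k/a_+)^\varepsilon$. Those at steps with $S_k=S_{k-1}$ come from decreases of $\log\Lambda_k$ and are summable. At the other steps $t_k=r_k$ and $t_{k-1}\ge r_{k-1}$, so the increase is at most that of $(r_k/a_+)^\varepsilon$.

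By (29), $V_J\le C+o(1)\,\mathcal N_K$, where $o(1)$ refers to $k_0\to\infty$. For large $k_0$, Lemma 8 now bounds $\mathcal N_K$ independently of $K$, a contradiction. □

**Lemma 10** (Inductive step) *For every $X$-slow $\phi$, the sequence $\log\phi(\xi^k)$ is quasi-monotone.*

**Proof** By Lemma 9 and truncation, an $X$-slow function that is bounded along $\xi^k$ has finite variation along $\xi^k$. It therefore suffices to find an $X$-slow $\phi'$ such that $\phi'(\xi^k)\asymp\phi(\xi^k)$ and $\log\phi'(\xi^k)$ is quasi-monotone.

Take the track of Lemma 9 and let $w_k\to w_\infty$. The point $\gamma_k+t_kw_\infty$ is within $o(\rho_k)$ of $\xi^k$. So

$$\phi(\xi^k)\asymp F(\gamma_k,t_k),\qquad F(\gamma,t):=\phi(\gamma+tw_\infty).$$

Suppose first that $\rho_k\asymp a$ for some frame $a$. We may then take $t_k=Sa(\gamma_k)$ with $S$ constant. Now $g(\gamma)=F(\gamma,Sa(\gamma))$ is a germ, and $\phi'=g\circ\gamma_a$ works by (14).

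Otherwise $\rho_k/g$ tends to $0$ or $\infty$ for every positive germ $g$. Indeed, the limit exists because $1+\rho_X/(\rho_X+g\circ\gamma_a)$ is bounded and $X$-slow for any frame $a$. In particular $\rho_k\to\infty$. By (F2), $F(\gamma_k,t_k)\asymp g\rho_k^q$ for a positive germ $g$ and a rational $q$. If $q=0$ we conclude as before.

If $q\ne0$, let $a$ be the frame with $a\asymp g^{-1/q}$, and take $\phi'=(r_a/a\circ\gamma_a)^q$. Use a track with frame $a$ and $\ell=\frac12$, started at a large index. It is deep because $a_-\ll\rho_k\ll a_+$. The functions

$$1+(r_a/a_+\circ\gamma_a)^\varepsilon\quad\text{and}\quad1+(a_-\circ\gamma_a/r_a)^\varepsilon$$

are $X$-slow and tend to $1$ along $\xi^k$, so they have finite variation. Since $t_k=r_k/\|w_k\|$, we get $V_J\le C+o(1)\operatorname{Var}_J\omega$ on finite intervals $J$. By Lemma 8, $\omega_k$ has finite variation. Hence $S_k$ is eventually monotone, and $\log\phi'(\xi^k)=q(\log S_k+\log\|w_k\|)$ is quasi-monotone. □

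**Theorem 1** *Suppose that A1–A4 hold, and that $p\le2$ or, more generally, A5 holds. Let $h$ be coercive or, more generally, let $y^k$ be bounded. Then the sequence generated by (2) has the following properties.*

(i) *We have*

$$\sum_{k=1}^\infty\big(\|\mathbf A\Delta\mathbf x^k\|+\|\Delta y^k\|+\|\Delta z^k\|\big)<\infty .$$

*The limit $(y^*,z^*)$ of $(y^k,z^k)$ satisfies*

$$\nabla h(y^*)+B^Tz^*=0,\qquad\mathbf{Ax}^k\to-By^*-b,\qquad\operatorname{dist}\big(-A_i^Tz^*,\partial f_i(x_i^k)\big)\to0,$$

*where $\partial$ is the limiting subdifferential.*

(ii) *For every definable Lipschitz function $\Psi$, the sequence $\Psi(\mathbf x^k)$ has finite variation or tends to $+\infty$ or to $-\infty$.*

(iii) *Either $\mathbf x^k$ has finite length and the iterates converge to a stationary point of (1), or $\|\mathbf x^k\|\to\infty$ and $\mathbf x^k/\|\mathbf x^k\|$ has finite length.*

**Proof** We first deduce (S$_j$) from (S$_{j-1}$). Let $X$ be a $j$-graph. If $\dim Y<j$, the function $1+\rho_X/\rho_Y$ is $Y$-slow, so $\rho_X(\xi^k)/\rho_Y(\xi^k)$ has a limit in $[0,\infty]$. If the limit is nonzero for some $Y$, every $X$-slow function is $Y$-slow. Otherwise (10) holds and Lemma 10 applies. So the conclusion of (S$_j$) holds for $j$-graphs.

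A general $X$ of dimension at most $j$ is covered by finitely many $j$-graphs $X_l$, by (F1). The functions $1+\rho_{X_{l'}}/\rho_{X_l}$ are $X_l$-slow, so all ratios $\rho_{X_{l'}}/\rho_{X_l}$ have limits along $\xi^k$. Hence some $l$ satisfies $\rho_{X_l}\lesssim\min_{l'}\rho_{X_{l'}}\le\rho_X$ along $\xi^k$. Every $X$-slow function is then $X_l$-slow. This proves (S$_j$) for all $j$.

Now let $j$ be least such that $\rho_X(\xi^k)$ is bounded for some $j$-graph $X$. It exists because $X=E$ is allowed. For a graph $Y$ of smaller dimension, $\rho_Y$ is $Y$-slow and unbounded along $\xi^k$, so it tends to infinity. By (F1), (10) holds for $X$. Since $\rho_k$ is bounded, Lemma 9 shows that every bounded definable Lipschitz function of $v^k$ has finite variation.

Apply this to truncations of the coordinates of the bounded sequence $\zeta^k$. This gives the sum in (i). The limit relations follow from (5), the dual update, and the optimality conditions of the $x_i$ subproblems, because all increments tend to zero.

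Applying it to all truncations of $\Psi$ gives (ii). For (iii), apply (ii) to $\|\mathbf x\|$ and to the coordinates of $\mathbf x$ and of $\mathbf x/\max\{1,\|\mathbf x\|\}$. If $\mathbf x^k\to\mathbf x^*$, compare $x_i^k$ with $x_i^*$ in its subproblem and use lower semicontinuity. This gives $f_i(x_i^k)\to f_i(x_i^*)$, and so $-A_i^Tz^*\in\partial f_i(x_i^*)$. □

## 6 Nonconvergence for Three Blocks

Identify $\mathbb R^2$ with $\mathbb C$, and write $[u]=\sqrt{1+|u|^2}$. The blocks are $x_1=(u_0,u_1)\in\mathbb C^2$, $x_2=u_2\in\mathbb C$, $x_3=u_3\in\mathbb C$ and $y\in\mathbb C^3$. Put

$$\mathbf a_1=(1,0),\qquad\mathbf a_2=(\mathrm i,1),\qquad\mathbf a_3=(-1-\mathrm i,-1),$$

so that $\sum_l\mathbf a_l=0$. Consider (1) with $B=-I$, $b=0$, $f_2=f_3=0$, $h(y)=\frac12\|y\|^2$, and

$$\mathbf{Ax}=\Big(\sum_{l=1}^3u_l\mathbf a_l,\ u_0\Big),\qquad f_1(u_0,u_1)=\begin{cases}2/[u_1]&\text{if }u_0=u_1/[u_1],\\+\infty&\text{otherwise.}\end{cases} \tag{30}$$

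The data are semialgebraic, A1–A3 hold, and $h$ is coercive.

**Theorem 2** *Apply (2) to the problem (30), with $Q_l=q_lI$ and any parameters satisfying A4. Start from a point with $z^0=y^0=\mathbf{Ax}^0$ and objective value less than $2$. Then the last coordinates of $y^k$ and of $z^k$ each have the whole unit circle as their set of cluster points.*

**Proof** On the feasible set the objective is

$$\phi(u_1)+\tfrac12\Big\|\sum_lu_l\mathbf a_l\Big\|^2,\qquad\phi(u)=\frac2{[u]}+\frac{|u|^2}{2[u]^2},$$

and $-\nabla\phi(u)=(2-1/[u])\,u/[u]^3$. Since $\mathbf a_2$ and $\mathbf a_3$ are independent, the only critical point is the origin, where the value is $2$. Admissible starting points exist: take $u_1=u_2=u_3\ne0$.

With $y^{-1}=y^0$ and $z^{-1}=z^0$, the relations (5)–(8) also hold for $k=0$. So $\Phi_k\le\Phi_0<2$. By Lemma 2, a cluster point of $\mathbf x^k$ would give a critical point of value less than $2$. Hence $\|\mathbf x^k\|\to\infty$. Since $\mathbf{Ax}^k$ is bounded, $u_l^k=u_1^k+O(1)$ for $l=2,3$, and $|u_1^k|\to\infty$.

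Put $\epsilon_k=\|\Delta\mathbf x^k\|+\varsigma_{k-1}$, which is square summable. With $*$ denoting conjugate transpose, define

$$m_l=q_l+\alpha\sum_{l'\ge l}\mathbf a_{l'}^*\mathbf a_l,\qquad U^k=\sum_lm_lu_l^k,\qquad m=\sum_lm_l=q_1+q_2+q_3+\alpha(3-\mathrm i).$$

Substitute $u_0=u_1/[u_1]$ in the first subproblem, and add the optimality conditions for $u_1$, $u_2$ and $u_3$. The first two coordinates of $\bar z=z^{k-1}+\alpha(\mathbf{Ax}^{k-1}-y^{k-1})$ cancel, because $\sum_l\mathbf a_l=0$. By (5), the last coordinate of $\bar z$ is $u_0^k+O(\epsilon_k)$. The derivative of $u\mapsto u/[u]$ is $O(1/|u|)$. We obtain

$$\Delta U^k=-\nabla\phi(u_1^k)+O(\epsilon_k/|u_1^k|).$$

Divide by $U^k=mu_1^k+O(1)$, and use $\epsilon_k|u_1^k|^{-2}\le\epsilon_k^2+|u_1^k|^{-4}$. Choosing the logarithm so that its increments tend to zero, we get

$$\Delta\log U^k=\frac{2+o(1)}{m\,|u_1^k|^3}+O(\epsilon_k^2).$$

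Since $|U^k|\to\infty$, the series $\sum|u_1^k|^{-3}$ diverges. Since $\operatorname{Im}(1/m)>0$, the argument of $U^k$ tends to $+\infty$, with increments tending to zero. So $u_0^k=u_1^k/[u_1^k]$ has the unit circle as its cluster set. The last coordinates of $y^k$ and $z^k$ differ from $u_0^k$ by $o(1)$. □

## 7 Applications

In each example $B=\pm I$ and $h$ is coercive. So A4 holds for any $Q_i\succ0$, $P\succeq0$ and $\beta\in(0,2)$ once $\alpha$ is large.

**Statistical learning and matrix completion.** Consider

$$\min_{x,y}\ f(x)+\tfrac12\|y-y_0\|^2\quad\text{s.t.}\quad Ax=y,$$

with any matrix $A$. Here $f$ may be the SCAD or MCP penalty, the $\ell_0$ norm, or the indicator of a rank constraint. Theorem 1 applies with $p=1$. The fitted values converge from every starting point, and each entry of $x^k$ converges or tends to $+\infty$ or to $-\infty$.

The unbounded alternative does occur. Take the rank-one completion of $\left(\begin{smallmatrix}0&1\\1&*\end{smallmatrix}\right)$. The infimum $0$ is not attained, and by semialgebraicity there are finitely many critical values. A run with $\Phi_1$ below all of them has no cluster point.

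**Sparse and low-rank matrix decomposition.** Given a matrix $T$, consider

$$\min\ h(Y)\quad\text{s.t.}\quad X_1+X_2+Y=T,\quad\operatorname{rank}X_1\le r,\quad\|X_2\|_0\le s,$$

with $h(Y)=\frac12\|Y\|_F^2$. This problem may have no solution [20]. Theorem 1 applies with $p=2$, so the approximation $X_1^k+X_2^k$ and the multiplier always converge. Each singular value of $X_1^k$ converges or tends to infinity. For the column-difference loss in [22], which is not coercive, the same holds whenever $Y^k$ is bounded.

**Any number of blocks.** Treat $\mathbf x$ as one block with $Q=\tau I-\alpha\mathbf A^T\mathbf A\succ0$. The subproblem then splits into $p$ independent proximal steps. Theorem 1 thus covers the parallel linearized ADMM for every $p$, including on the problem (30).

## 8 Concluding Remarks

For definable data and at most two nonsmooth blocks, the multipliers of the PADMM converge whether or not the iterates are bounded. With three blocks, the skew part of the Gauss–Seidel sweep can turn an escaping trajectory, and this rotation can reach the multipliers.

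Our proof gives finite length but no rate in the unbounded case, where there is no limit point at which to read off a KŁ exponent. It also uses polynomial growth through (F2). Finding the possible rates, and deciding whether Theorem 1 extends to data involving the exponential function, remain open.
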